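# Minimax-Optimal and Efficient Learning of Average-Reward Markov Decision Processes with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in average-reward constrained Markov decision processes with $S$ states and $A$ actions, given a bound $B$ on the bias spans of an optimal policy. We give a polynomial-time algorithm whose regret and constraint violation over $T$ steps are both $\tilde O(\sqrt{BSAT}+BS^2A)$ with high probability. The leading term is minimax optimal for each quantity, and no strictly feasible policy is needed. The best earlier regret bounds were $\tilde O(BS\sqrt{AT})$, by an inefficient algorithm, and $\tilde O(B^2S^2A\sqrt T/\zeta)$, by an efficient algorithm that requires a feasibility margin $\zeta>0$. With $m$ constraints, our running time is linear in $m$ and the leading term grows by a factor $\sqrt{\min\{m,S\}}$. Given a strictly feasible policy of bounded span, the violation drops to a constant at the price of a factor $1/\zeta$ in the regret, and this price is necessary. Finally, we show that prior knowledge of the span cannot be removed in general, in contrast with the unconstrained problem.

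## 1 Introduction

An agent that runs without resets often has to earn reward while keeping its long-run use of some resource within a budget. Average-reward constrained Markov decision processes (CMDPs) model such tasks (Altman, 1999). When the transitions are unknown, the agent is judged by its regret against the best feasible policy and by the total amount by which it exceeds the budget.

Without constraints, the optimal regret is $\tilde\Theta(\sqrt{BSAT})$, where $B$ bounds the span of the optimal bias function, and efficient algorithms attain it. With constraints, much less is known. For weakly communicating CMDPs, Chen, Jain and Luo (2022) gave an efficient $\tilde O(T^{2/3})$ algorithm and an inefficient $\tilde O(\sqrt T)$ algorithm, and asked for an efficient one with the latter rate. Yu, Bae and Lee (2026) recently provided one, for a single constraint and under Slater's condition. Both $\sqrt T$ bounds exceed the unconstrained rate by polynomial factors.

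| | Regret | Violation | Needs Slater | Total time |
|---|---|---|---|---|
| Chen et al. (2022), Thm. 2 | $B(S^2A)^{1/3}T^{2/3}$ | same | no | polynomial |
| Chen et al. (2022), Thm. 3 | $BS\sqrt{AT}$ | same | no | inefficient |
| Yu, Bae and Lee (2026) | $B^2S^2A\sqrt T/\zeta$ | $(B^2S^2A+B')\sqrt T$ | yes | $S^2AT^{5/2}$ |
| **Theorem 1** | $\sqrt{BSAT}+BS^2A$ | same | no | $BS^3AT$ |
| Lower bound (Theorem 3) | $\sqrt{BSAT}$ | same | | |

*Table 1: Bounds for one constraint, up to logarithmic factors. Here $\zeta$ is the Slater margin and $B'$ is the optimal bias span of the Lagrangian reward.*

This paper shows that a constraint does not change the minimax rate. The contributions are the following.

- In Section 3 we give an efficient primal-dual algorithm with regret and violation $\tilde O(\sqrt{BSAT}+BS^2A)$. It acts greedily on the maximum of two value functions. The first may rise only at a slow fixed rate, which makes it cheap to update the dual variable at every step. The second has a short horizon and serves to obtain the optimal dependence on $S$. The algorithm remains efficient for any number of constraints.
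- In Section 4 we obtain constant violation under strict feasibility. For ergodic CMDPs, this lowers the regret of Chen et al. (2022, Theorem 1), which contains the term $t_{\rm mix}^2t_{\rm hit}\sqrt{S^3AT}/\zeta$, to $\tilde O(\sqrt{t_{\rm mix}SAT}/\zeta)$ plus a lower-order term.
- In Section 5 we give matching lower bounds for one constraint, and show that knowledge of $B$ is necessary.

**Related Work.** For unconstrained MDPs, the lower bound is due to Jaksch et al. (2010). It was matched by Zhang and Ji (2019), and efficiently by Boone and Zhang (2024). Zamir et al. (2026) obtain the worst-case bound $\tilde O(\sqrt{BSAT}+BS^2A)$, which Theorem 1 extends to CMDPs.

For linear CMDPs, Ghosh et al. (2023) and Yu, Baek and Lee (2026) give efficient primal-dual algorithms with rates $T^{3/4}$ and $T^{2/3}$. The latter paper explains how a moving dual variable obstructs a $\sqrt T$ rate. Yu, Bae and Lee (2026) avoid this obstacle by adding the cumulative violation to the state, whereas we keep the original state space. Other $\sqrt T$ results assume ergodicity (Agarwal et al., 2022) or concern Bayesian regret (Provodin et al., 2024). With a generative model, Wei et al. (2025) study the sample complexity, including the cost of exact feasibility.

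Several ingredients below are borrowed.

- Adaptive scalarization of a vector objective goes back to Blackwell (1956); see Cheung (2019) for average-reward MDPs.
- Span clipping is from Fruit et al. (2018) and Hong et al. (2025). The monotone bonus is from Zhang et al. (2021). Zamir et al. (2026) combine the two.
- Charging single-state value decreases to a potential is how Efroni et al. (2019) analyze real-time dynamic programming. Hong and Tewari (2025) control the deviation between successive value functions by a different clipping rule.
- The total variance argument around a fixed reference function follows Azar et al. (2017).
- Tightening the thresholds to remove violation follows Liu et al. (2021) and Chen et al. (2022).

## 2 Preliminaries

A CMDP has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$, costs $c_1,\dots,c_m\in[0,1]^{\mathcal S\times\mathcal A}$ with $m\ge1$, thresholds $\tau_1,\dots,\tau_m\in[0,1]$, and transition distributions $P_{s,a}$. As in Chen et al. (2022), who treat $m=1$, only $P$ is unknown. From an arbitrary $s_1$, the learner picks $a_t$ and observes $s_{t+1}\sim P_{s_t,a_t}$ for $t=1,\dots,T$.

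A stationary policy $\pi$ has *span at most $B$* if for each $d\in\{r,c_1,\dots,c_m\}$ there are a number $J^{\pi,d}$ and a bias function $v^{\pi,d}\in[0,B]^{\mathcal S}$ with

$$J^{\pi,d}+v^{\pi,d}(s)=\sum_a\pi(a|s)\big(d(s,a)+P_{s,a}v^{\pi,d}\big)\quad\text{for all }s.\tag{1}$$

Then $J^{\pi,d}\in[0,1]$ is the long-run average of $d$ from every initial state.

**Assumption 1.** A number $B\ge1$ is known, and the benchmark policy $\pi^\star$ has span at most $B$ and satisfies $J^{\pi^\star,c_i}\le\tau_i$ for all $i$.

With $J^\star=J^{\pi^\star,r}$, the regret and the constraint violation are

$$R_T=\sum_{t=1}^T\big(J^\star-r(s_t,a_t)\big),\qquad C_T=\max_{1\le i\le m}\sum_{t=1}^T\big(c_i(s_t,a_t)-\tau_i\big).$$

In the weakly communicating setting of the earlier work, $\pi^\star$ is an optimal policy with state-independent averages and known bias spans $\mathrm{sp}^\star_r,\mathrm{sp}^\star_c$. Assumption 1 then holds with $B=\max\{1,\mathrm{sp}^\star_r,\mathrm{sp}^\star_c\}$. Section 3 uses no other property of the MDP or of $\pi^\star$.

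**Notations.** For a distribution $p$ and a function $v$ on $\mathcal S$, $pv$ and $\mathbb V(p,v)$ are the mean and variance of $v$ under $p$. Maxima and inequalities between functions are pointwise. We write $y_+=\max\{y,0\}$, and $[y]_0^M$ for the projection of $y$ onto $[0,M]$. The symbol $\lesssim$ hides absolute constants only. For a failure probability $\delta\in(0,1)$, set

$$\bar m=\min\{m,S\},\qquad L=\ln\frac{6(m+2)SAT}{\delta},\qquad \mathcal E=L\sqrt{\bar mBSAT}+BS^2AL^2 .$$

## 3 Results for Weakly Communicating MDPs

A primal-dual method plans for a weighted combination of reward and costs, and moves the weights with some step size $\eta$. A value function with horizon $H$ can then move by $H\eta$ per step. The resulting bound has the form $1/\eta+H\eta T+BT/H$, which is at best of order $T^{2/3}$.

The weighted bias of the fixed policy $\pi^\star$, however, moves by only $B\eta$ per step. An upper bound on it therefore stays valid if we raise it at that rate. It may have to fall quickly at times. But a bounded function cannot fall much more in total than it rises, so its total movement is of order $SB\eta T$. This permits $\eta\approx1/\sqrt{BST}$.

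### 3.1 The Algorithm

Fix a slack $\epsilon\in[0,\min_i\tau_i]$, which is zero in Theorem 1. Let $\Lambda$ be the set of probability vectors on $\{0,\dots,m\}$ with positive entries. For a reward target $J\in[0,1]$ and $w\in\Lambda$, define

$$x_J(s,a)=\big(J-r(s,a),\ c_1(s,a)-\tau_1+\epsilon,\ \dots,\ c_m(s,a)-\tau_m+\epsilon\big),\qquad d_{w,J}=-\langle w,x_J\rangle .$$

All entries of $x_J$ and $d_{w,J}$ lie in $[-1,1]$, and

$$\|d_{w,J}-d_{w',J'}\|_\infty\le\|w-w'\|_1+|J-J'|.\tag{2}$$

The remaining ingredients are defined after the pseudocode.

> **Algorithm 1: Primal-Dual Learning with a Slowly Rising Bias Estimate**
>
> **Initialize:** $z_1=0\in\mathbb R^{\{0,\dots,m\}}$, $J_1=1$, $h_1\equiv M$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $w_t(i)\propto\exp(\eta z_t(i))$ and $d_t=d_{w_t,J_t}$.
> 2. Compute $U_t$ by applying $\mathcal T_t$ to the constant function $M$ a total of $\ell$ times. Set $f_t=\max\{h_t,U_t\}$.
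> 3. Play $a_t\in\arg\max_a\{d_t(s_t,a)+\Phi_{t,s_t,a}(f_t)\}$. Let $q_t$ be the maximum value, and let $\xi_t=(h_t(s_t)-q_t)_+$.
> 4. If $q_t\ge0$, set $J_{t+1}=J_t$ and $h_{t+1}(s)=\min\{M,\ h_t(s)-\xi_t\mathbb I\{s=s_t\}+\kappa\}$ for all $s$.
> 5. If $q_t<0$, *reset*: set $J_{t+1}=(J_t-\sigma)_+$ and $h_{t+1}\equiv M$.
> 6. Set $z_{t+1}=z_t+x_{J_t}(s_t,a_t)$.

**Transition Estimates.** Let $n_t(s,a)$ be the largest power of two not exceeding the number of visits to $(s,a)$ before step $t$. Let $\bar P_{t,s,a}$ be the empirical distribution of the first $n_t(s,a)$ transitions from that pair. For an unvisited pair, take $n_t(s,a)=1$ and $\bar P_{t,s,a}$ uniform. For $v\in[0,M]^{\mathcal S}$, define

$$b_{t,s,a}(v)=\max\left\{3\sqrt{\frac{\iota\,\mathbb V(\bar P_{t,s,a},v)}{n_t(s,a)}},\ \frac{9M\iota}{n_t(s,a)}\right\},\qquad \Phi_{t,s,a}(v)=\bar P_{t,s,a}v+b_{t,s,a}(v).$$

**Bias Estimate and Reward Target.** The function $h_t$ is the slowly rising upper bound described above. Step 4 lowers $h_t(s_t)$ to $\min\{h_t(s_t),q_t\}$ and then raises all entries by $\kappa$, so $h_t$ always lies in $[0,M]^{\mathcal S}$. A negative $q_t$ shows that the target $J_t$ is too high, and Step 5 lowers it.

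**Short-Horizon Value Function.** The operator in Step 2 is

$$(\mathcal T_tv)(s)=\Big[\max_a\big\{d_t(s,a)+\gamma\,\Phi_{t,s,a}(v)\big\}\Big]_0^M .$$

The function $h_t$ depends on the whole past, and a uniform confidence bound over all such functions would cost a factor $\sqrt S$. Taking the maximum with $U_t$ keeps $f_t$ above a member of a fixed low-dimensional family. We will show that the gap has small variance along the trajectory. A horizon of order $BS$ is enough for this.

**Parameter Tuning.** We use

$$M=2B,\quad H=MS,\quad \gamma=1-\tfrac1H,\quad \ell=\lceil H\ln(MT)\rceil,\quad \iota=4\bar mL,$$

$$\eta=\frac1{\sqrt{BST}},\qquad \kappa=3B\eta,\qquad \sigma=\sqrt{\frac{BS}{T}} .$$

### 3.2 Guarantees and Analysis

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $\epsilon=0$ satisfies, with probability at least $1-\delta$,*

$$\max\{R_T,C_T\}\ \lesssim\ L\sqrt{\min\{m,S\}\,BSAT}+BS^2AL^2 .$$

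*Each step takes $O(BS^3A\ln(2BT)+mSA)$ arithmetic operations, counting square roots and exponentials as one each.*

Chen et al. (2022, Theorem 3) bound the regret in terms of $\mathrm{sp}^\star_r$ alone and the violation in terms of $\mathrm{sp}^\star_c$ alone. Theorem 1 also improves that form. Divide $r$ by $1+\mathrm{sp}^\star_r$, divide $c_1,\tau_1$ by $1+\mathrm{sp}^\star_c$, and take $B=1$. This replaces their factor $S\sqrt{AT}$ by $\sqrt{SAT}+S^2A$ in both bounds.

We prove a slightly more general statement, which Section 4 reuses. Call $\underline J\in[0,1]$ *certified* if there is a nonrandom family $\{u_w\}_{w\in\Lambda}\subseteq[0,M]^{\mathcal S}$ with two properties.

- **(C1)** $u_w(s)\le\max_a\{d_{w,J}(s,a)+P_{s,a}u_w\}$ for all $s$, all $w$ and all $J\in[0,\underline J]$.
- **(C2)** There is $\theta:\Lambda\to[0,1]$ such that, for all $w,w'$, we have $|\theta(w)-\theta(w')|\le|\ln w(0)-\ln w'(0)|$ and $\|u_w-u_{w'}\|_\infty\le B\big(\|w-w'\|_1+|\theta(w)-\theta(w')|\big)$.

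**Proposition 1.** *There is an absolute constant $C_0$ such that, if $\underline J$ is certified, then with probability at least $1-\delta$,*

$$R_T\le C_0\mathcal E+T(J^\star-\underline J),\qquad C_T\le C_0\mathcal E-\epsilon T .$$

*Proof of Theorem 1.* For a policy $\pi$ of span at most $B$, define

$$u^\pi_w=w(0)\,v^{\pi,r}+\sum_{i\ge1}w(i)\,(B-v^{\pi,c_i})\in[0,B]^{\mathcal S},$$

$$G^\pi(w,J)=w(0)(J^{\pi,r}-J)+\sum_{i\ge1}w(i)(\tau_i-\epsilon-J^{\pi,c_i}).$$

A linear combination of the equations (1) gives

$$G^\pi(w,J)+u^\pi_w(s)=\sum_a\pi(a|s)\big(d_{w,J}(s,a)+P_{s,a}u^\pi_w\big).\tag{3}$$

If $\epsilon=0$ and $J\le J^\star$, then $G^{\pi^\star}(w,J)\ge0$. So $u_w=u_w^{\pi^\star}$, with constant $\theta$, certifies $\underline J=J^\star$, and Proposition 1 gives the bound. Forming $d_t$ costs $O(mSA)$, and each of the $\ell$ applications of $\mathcal T_t$ costs $O(S^2A)$. ∎

The rest of this section proves Proposition 1. The proofs of Lemmas 1–3 and 7 use standard tools and are in Appendix A. We write $P_t=P_{s_t,a_t}$ and $n_t=n_t(s_t,a_t)$.

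**Lemma 1.** *For all $t$, $\|w_{t+1}-w_t\|_1\le\eta$ and $\|u_{w_{t+1}}-u_{w_t}\|_\infty\le\kappa$. Moreover,*

$$\max_{0\le i\le m}z_{T+1}(i)\le-\sum_{t=1}^Td_t(s_t,a_t)+\frac{\ln(m+1)}\eta+\frac{\eta T}2 .$$

**Lemma 2.** *On $[0,M]^{\mathcal S}$, each $\Phi_{t,s,a}$ is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$. Hence $\mathcal T_t$ is a monotone $\gamma$-contraction.*

The low-dimensional family mentioned above consists of the unique solutions $V_{w,J}\in[0,M]^{\mathcal S}$ of

$$V_{w,J}(s)=\Big[\max_a\{d_{w,J}(s,a)+\gamma P_{s,a}V_{w,J}\}\Big]_0^M.\tag{4}$$

By contraction and (2),

$$\|V_{w,J}-V_{w',J'}\|_\infty\le H\big(\|w-w'\|_1+|J-J'|\big).\tag{5}$$

Put $V_t=V_{w_t,J_t}$ and $g_t=(f_t-V_t)_+$.

**Lemma 3.** *With probability at least $1-\delta/3$, the following hold for all $t\le T$ and all $(s,a)$, where $n=n_t(s,a)$.*

*(a) For every $v\in\{u_w\}_w\cup\{V_{w,J}\}_{w,J}$, we have $|(\bar P_{t,s,a}-P_{s,a})v|\le b_{t,s,a}(v)$. In particular, $\Phi_{t,s,a}(v)\ge P_{s,a}v$.*

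*(b) For every $v\in[0,M]^{\mathcal S}$,*

$$|(\bar P_{t,s,a}-P_{s,a})v|\lesssim\sqrt{\frac{SL\,\mathbb V(P_{s,a},v)}n}+\frac{BSL}n,\qquad b_{t,s,a}(v)\lesssim\sqrt{\frac{\iota\,\mathbb V(P_{s,a},v)}n}+\frac{BSL}n .$$

**Lemma 4.** *Under the event of Lemma 3, $U_t\ge V_t$ and $J_t\ge\underline J-\sigma$ for all $t$, and there are at most $1+1/\sigma$ resets. In particular, $g_t=f_t-V_t$.*

*Proof.* If $V_t\le v\le M$, then $\Phi_{t,s,a}(v)\ge\Phi_{t,s,a}(V_t)\ge P_{s,a}V_t$, so $\mathcal T_tv\ge V_t$ by (4). Iterating from $v\equiv M$ gives $U_t\ge V_t$.

Let $t_0$ be the first step with $J_{t_0}\le\underline J$, if there is one. Either $t_0=1$ or a reset has just occurred, so $h_{t_0}\equiv M\ge u_{w_{t_0}}$. Suppose that $J_t\le\underline J$ and $h_t\ge u_{w_t}$. By Lemma 2, Lemma 3(a) and (C1),

$$q_t\ge\max_a\{d_t(s_t,a)+P_{s_t,a}u_{w_t}\}\ge u_{w_t}(s_t)\ge0 .$$

So step $t$ is not a reset, and $h_t(s_t)-\xi_t=\min\{h_t(s_t),q_t\}\ge u_{w_t}(s_t)$. By Lemma 1,

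$$h_{t+1}\ge\min\{M,u_{w_t}+\kappa\}\ge u_{w_{t+1}} .$$

By induction, no reset occurs from $t_0$ on. Thus resets occur only when $J_t>\underline J\ge0$, and each replaces $J_t$ by $(J_t-\sigma)_+$. Both remaining claims follow. ∎

The next lemma shows that the value functions move little in total. Let $D=\sqrt{BST}+BSAL$, and note that $D\le\mathcal E$.

**Lemma 5.** *Under the event of Lemma 3,*

$$\sum_{t\le T}\xi_t+\sum_{t<T}\|f_{t+1}-f_t\|_\infty+\sum_{t<T}\|g_{t+1}-g_t\|_\infty\lesssim D .$$

*Proof.* Let $\Psi_t=\sum_sh_t(s)\in[0,SM]$. At a step without reset, $\xi_t\le\Psi_t-\Psi_{t+1}+S\kappa$. At a reset, $q_t\ge-1$ gives $\xi_t\le M+1\le\Psi_t-\Psi_{t+1}+3SM$. By Lemma 4,

$$\sum_t\xi_t\le SM+S\kappa T+3SM(1+1/\sigma)\lesssim BS+\sqrt{BST}.$$

Call a step *special* if it is a reset or if some $(n_t(s,a),\bar P_{t,s,a})$ changes after it. There are at most $1+1/\sigma+SA(1+\log_2T)$ special steps. Each contributes at most $M$ to each of the last two sums, for a total of $O(D)$.

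At any other step, $\|h_{t+1}-h_t\|_\infty\le\xi_t+\kappa$. Also, $\mathcal T_{t+1}$ and $\mathcal T_t$ differ only in their rewards, and $\|d_{t+1}-d_t\|_\infty\le\eta$. Lemma 2 therefore gives $\|U_{t+1}-U_t\|_\infty\le\eta\sum_{j<\ell}\gamma^j\le H\eta$, and (5) gives $\|V_{t+1}-V_t\|_\infty\le H\eta$. These steps contribute $O(\sum_t\xi_t+\kappa T+H\eta T)=O(D)$. ∎

Define $e_t=(\Phi_{t,s_t,a_t}(f_t)-P_tf_t)_+$ and $\beta_t=e_t+\xi_t+1/T$. The term $1/S$ in the next lemma is what saves the factor $\sqrt S$.

**Lemma 6.** *Under the event of Lemma 3, for all $t$,*

$$f_t(s_t)-P_tf_t\le d_t(s_t,a_t)+\beta_t,\qquad g_t(s_t)-P_tg_t\le\frac1S+\beta_t .$$

*Proof.* We have $q_t+\xi_t=\max\{q_t,h_t(s_t)\}\ge0$. Since $0\le\Phi_{t,s,a}(U_t)\le\Phi_{t,s,a}(f_t)$,

$$(\mathcal T_tU_t)(s_t)\le\max\{0,q_t\}\le q_t+\xi_t .$$

By contraction, $\|\mathcal T_tU_t-U_t\|_\infty\le\gamma^\ell M\le1/T$. So both $h_t(s_t)$ and $U_t(s_t)$ are at most $q_t+\xi_t+1/T$. The first claim follows from $q_t\le d_t(s_t,a_t)+P_tf_t+e_t$.

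If $V_t(s_t)=M$, then $g_t(s_t)=0\le P_tg_t$, and the second claim holds. Otherwise (4) gives

$$V_t(s_t)\ge d_t(s_t,a_t)+\gamma P_tV_t\ge d_t(s_t,a_t)+P_tV_t-M/H .$$

Subtract this from the first claim and use $M/H=1/S$. ∎

Summing the first inequality of Lemma 6 yields

$$-\sum_td_t(s_t,a_t)\le\underbrace{1+\sum_t\big(\xi_t+f_t(s_{t+1})-f_t(s_t)\big)}_{\rm MOVE}+\underbrace{\sum_te_t}_{\rm EST}+\underbrace{\sum_t\big(P_tf_t-f_t(s_{t+1})\big)}_{\rm DEV}.\tag{6}$$

**Bounding MOVE.** By telescoping and Lemma 5,

$${\rm MOVE}\le1+\sum_t\xi_t+M+\sum_{t<T}\|f_{t+1}-f_t\|_\infty\lesssim D .$$

**Bounding EST.** We use the following form of the law of total variance.

**Lemma 7.** *Let $y_t\in[0,M]^{\mathcal S}$ be determined by $(s_1,a_1,\dots,s_t,a_t)$. With probability at least $1-e^{-L}$,*

$$\sum_t\mathbb V(P_t,y_t)\le4M\sum_t\big(y_t(s_t)-P_ty_t\big)_++4M\sum_{t<T}\|y_{t+1}-y_t\|_\infty+18M^2L .$$

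Apply this to $f_t$ and to $g_t$. With Lemmas 5 and 6, we get

$$W_f:=\sum_t\mathbb V(P_t,f_t)\lesssim B\,(T+{\rm EST}+D),\qquad W_g:=\sum_t\mathbb V(P_t,g_t)\lesssim B\Big(\frac TS+{\rm EST}+D\Big).\tag{7}$$

Since $f_t=V_t+g_t$, Lemma 3(a) gives

$$e_t\le b_{t,s_t,a_t}(f_t)+b_{t,s_t,a_t}(V_t)+|(\bar P_{t,s_t,a_t}-P_t)g_t| .$$

Now apply Lemma 3(b), together with $\mathbb V(P_t,V_t)\le2\mathbb V(P_t,f_t)+2\mathbb V(P_t,g_t)$ and $\iota\le4SL$:

$$e_t\lesssim\sqrt{\frac{\bar mL\,\mathbb V(P_t,f_t)}{n_t}}+\sqrt{\frac{SL\,\mathbb V(P_t,g_t)}{n_t}}+\frac{BSL}{n_t}.$$

For each pair $(s,a)$, the first visit and each later dyadic block of visits contribute at most $1$ to $\sum_t1/n_t$. Hence $\sum_t1/n_t\le SA(2+\log_2T)\lesssim SAL$. By Cauchy–Schwarz and (7),

$$\begin{aligned}{\rm EST}&\lesssim L\sqrt{\bar mSA\,W_f}+L\sqrt{S^2A\,W_g}+BS^2AL^2\\&\lesssim L\sqrt{\bar mBSAT}+\sqrt{BS^2AL^2\,({\rm EST}+D)}+BS^2AL^2 .\end{aligned}$$

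Absorbing the middle term by the AM–GM inequality gives ${\rm EST}\lesssim\mathcal E+D\lesssim\mathcal E$.

**Bounding DEV.** Apply Freedman's inequality (Lemma 10) with $\lambda=1/(M+\sqrt{BT})$. With probability at least $1-e^{-L}$, we have ${\rm DEV}\le\lambda W_f+L/\lambda$. By (7),

$${\rm DEV}\lesssim\sqrt{BT}+{\rm EST}+D+L(B+\sqrt{BT})\lesssim\mathcal E .$$

**Regret and Constraint Violation.** The events used above fail with total probability at most $\delta/3+3e^{-L}\le\delta$. When they all hold, (6) and Lemma 1 give $\max_iz_{T+1}(i)\lesssim\mathcal E$. By the definition of $z_t$ and Lemma 4,

$$R_T=z_{T+1}(0)+\sum_t(J^\star-J_t)\le z_{T+1}(0)+\sigma T+T(J^\star-\underline J),\qquad C_T=\max_{i\ge1}z_{T+1}(i)-\epsilon T .$$

Since $\sigma T=\sqrt{BST}\le\mathcal E$, Proposition 1 follows. ∎

## 4 Results for Strictly Feasible and Ergodic MDPs

If some policy satisfies the constraints with room to spare, a positive slack $\epsilon$ removes the violation. The learner needs to know the margin, but not the policy.

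**Assumption 2.** For a known $\zeta\in(0,1]$, some policy $\pi^0$ of span at most $B$ satisfies $J^{\pi^0,c_i}\le\tau_i-\zeta$ for all $i$.

**Theorem 2.** *Under Assumptions 1 and 2, run Algorithm 1 with $\epsilon=\min\{\zeta/2,\ C_0\mathcal E/T\}$. With probability at least $1-\delta$,*

$$R_T\lesssim\frac{L\sqrt{\bar mBSAT}+BS^2AL^2}{\zeta},\qquad C_T\lesssim\frac{\bar mBSAL^2}{\zeta}+BS^2AL^2,$$

*and $C_T\le0$ if $T\ge2C_0\mathcal E/\zeta$.*

**Analysis.** The usual argument compares the learner with a mixture of the occupancy measures of $\pi^\star$ and $\pi^0$. Without ergodicity, such a mixture need not come from a policy of small span. We instead take a shifted maximum of the two weighted biases. This gives the following lemma, proved in Appendix B.

**Lemma 8.** *Under Assumptions 1 and 2, if $0\le\epsilon\le\zeta/2$, then $\underline J=(J^\star-9\epsilon/\zeta)_+$ is certified.*

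*Proof of Theorem 2.* The slack is admissible because $\zeta\le\min_i\tau_i$. Proposition 1 and Lemma 8 give

$$R_T\le C_0\mathcal E+\frac{9\epsilon T}\zeta\le\frac{10C_0\mathcal E}\zeta,\qquad C_T\le\Big(C_0\mathcal E-\frac{\zeta T}2\Big)_+ .$$

Finally, $C_0L\sqrt{\bar mBSAT}-\zeta T/2\le C_0^2L^2\bar mBSA/(2\zeta)$ by AM–GM. ∎

In an ergodic MDP with mixing time $t_{\rm mix}$, the bias of any stationary policy for any $[0,1]$-valued utility is at most $5t_{\rm mix}$ in absolute value (Wei et al., 2020, Lemma 14). So every policy has span at most $10t_{\rm mix}$, and Theorem 2 applies.

**Corollary 1.** *For an ergodic CMDP with one constraint, known $t_{\rm mix}$ and known margin $\zeta$, Algorithm 1 achieves, with high probability,*

$$R_T=\tilde O\Big(\frac{\sqrt{t_{\rm mix}SAT}+t_{\rm mix}S^2A}{\zeta}\Big),\qquad C_T=\tilde O\Big(\frac{t_{\rm mix}SA}\zeta+t_{\rm mix}S^2A\Big).$$

In comparison, the violation bound of Chen et al. (2022, Theorem 1) contains the term $t_{\rm mix}^4t_{\rm hit}^2S^3A/\zeta^2$. Here $t_{\rm hit}\ge S$ is the largest inverse stationary probability of any state under any policy. Corollary 1 does not involve $t_{\rm hit}$.

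## 5 Lower Bounds

The first result shows that the leading terms of Theorems 1 and 2 are optimal for one constraint. Part (a) is the bound of Jaksch et al. (2010), and part (b) is a reduction to it. Proofs for this section are in Appendix C.

**Theorem 3.** *Let $S,A\ge10$, $B\ge\max\{1,20\log_AS\}$, $T\ge BSA$ and $\zeta\in[0,1/2]$. Consider communicating CMDPs with one constraint, $S$ states, at most $2A$ actions, and an optimal policy of span at most $B$. For every algorithm:*

*(a) some such CMDP has $\mathbb E[R_T]\ge0.015\sqrt{BSAT}$;*

*(b) some such CMDP, which satisfies Assumption 2 if $\zeta>0$, has $\mathbb E[C_T]+\zeta\,\mathbb E[R_T]\ge0.0075\sqrt{BSAT}$.*

With $\zeta=0$, part (b) says that violation of order $\sqrt{BSAT}$ is unavoidable, whatever the regret. So for any fixed $m$ and $T\ge BS^3A$, both bounds of Theorem 1 are tight up to logarithmic factors. With $\zeta>0$, part (b) says that violation $o(\sqrt{BSAT})$ forces regret $\Omega(\sqrt{BSAT}/\zeta)$, matching Theorem 2.

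Without constraints, the optimal rate is attainable without knowing the span (Boone and Zhang, 2024; Zamir et al., 2026). The next result shows that this is impossible in the setting of Theorem 1.

**Theorem 4.** *Let $1\le B\le T$. There are communicating CMDPs $\mathcal M,\mathcal M'$ with two states, two actions and one constraint, differing only in their transitions, with the following properties. An optimal policy has span at most $B$ in $\mathcal M$ and span $0$ in $\mathcal M'$. Every algorithm with $\mathbb E_{\mathcal M}[R_T]\le T/2$ has $\mathbb E_{\mathcal M'}[C_T]\ge\sqrt{BT}/68$.*

Fix any $j\ge1$ and take $B=T^{1/(4j)}$. It follows that no algorithm ignorant of the optimal policy's span $\mathrm{sp}^\star$ can keep both expected regret and expected violation within $\tilde O((1+\mathrm{sp}^\star)^j\sqrt T)$ on all instances.

We do not know whether the factor $\sqrt{\min\{m,S\}}$ is necessary when the number of constraints is large.

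## A Omitted Details for Section 3

### A.1 Proof of Lemma 1

Write $x=x_{J_t}(s_t,a_t)$, and for $\lambda\in[0,1]$ let $w^\lambda(i)\propto w_t(i)e^{\lambda\eta x(i)}$. Then

$$\frac{d}{d\lambda}w^\lambda(i)=\eta\,w^\lambda(i)\big(x(i)-\langle w^\lambda,x\rangle\big).$$

The $\ell_1$ norm of this derivative is at most $\eta$ times the standard deviation of a $[-1,1]$-valued variable, hence at most $\eta$. Also $|\frac d{d\lambda}\ln w^\lambda(0)|\le2\eta$. Integrating gives $\|w_{t+1}-w_t\|_1\le\eta$ and $|\theta(w_{t+1})-\theta(w_t)|\le2\eta$. By (C2), $\|u_{w_{t+1}}-u_{w_t}\|_\infty\le3B\eta=\kappa$.

Let $Z_t=\sum_ie^{\eta z_t(i)}$. Hoeffding's lemma gives

$$\ln(Z_{t+1}/Z_t)\le\eta\langle w_t,x\rangle+\eta^2/2=-\eta\,d_t(s_t,a_t)+\eta^2/2 .$$

Sum over $t$, and use $Z_1=m+1$ and $\ln Z_{T+1}\ge\eta\max_iz_{T+1}(i)$. ∎

### A.2 Proof of Lemma 2

This is the argument of Zhang et al. (2021). Drop the subscripts, and write $p=\bar P_{t,s,a}$ and $\mathbb V=\mathbb V(p,v)$.

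Where $\mathbb V\le9M^2\iota/n$, the function $\Phi(v)$ equals $pv$ plus a constant. Where $\mathbb V>9M^2\iota/n$, its gradient has entries

$$p(s')\Big(1+3\sqrt{\iota/(n\mathbb V)}\,\big(v(s')-pv\big)\Big).$$

These sum to one. They are nonnegative, because $3\sqrt{\iota/(n\mathbb V)}<1/M$ and $|v(s')-pv|\le M$.

Along the segment from $v$ to $v'$, the variance is a convex quadratic. So the segment splits into at most three intervals, on each of which the derivative of the continuous function $\Phi$ is an average of the entries of $v'-v$. Therefore $\Phi(v')-\Phi(v)\le\max_{s'}(v'(s')-v(s'))$, which gives both properties. Maximizing over $a$ and projecting onto $[0,M]$ preserve monotonicity and Lipschitz constants. ∎

### A.3 Proof of Lemma 3

We may generate the transitions from each $(s,a)$ by reading an i.i.d. sequence with law $P_{s,a}$. It then suffices to take a union bound over $(s,a)$ and sample sizes $n\le T$. Write $p=P_{s,a}$, and let $\bar p$ be the empirical distribution of the first $n$ samples.

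**(a)** Let $\mathcal F=\{u_w\}\cup\{V_{w,J}\}$. Its two families are indexed by the points $(w,\theta(w))$ and $(w,J)$ of $[0,1]^{m+2}$. By (C2) and (5), both are $H$-Lipschitz from $\ell_1$ to $\ell_\infty$.

Divide the cube into cells of side $1/((m+2)ST)$, and pick one member of each family from each cell that contains one. This gives an $(M/T)$-cover of $\mathcal F$ of size at most $2((m+2)ST)^{m+2}$. A grid on $[0,M]^{\mathcal S}$ gives another, of size $T^S$. The smaller cover has at most $e^{(\bar m+2)L}$ elements.

Apply Lemma 9(b) with $x=\iota\ge(\bar m+3)L$ to each cover element, pair and sample size. The failure probability is at most $3SATe^{-L}\le\delta/6$.

Each $v\in\mathcal F$ is within $M/T\le M/n$ of a cover element, and the standard deviation is $1$-Lipschitz in $\|\cdot\|_\infty$. Since $\iota\ge8$,

$$|(\bar p-p)v|\le\sqrt{\frac{2\iota}n}\Big(\sqrt{\mathbb V(\bar p,v)}+\frac Mn\Big)+\frac{3M\iota}n+\frac{2M}n\le\sqrt{\frac{2\iota\,\mathbb V(\bar p,v)}n}+\frac{4M\iota}n .$$

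The right side is at most twice its larger term, hence at most $b_{t,s,a}(v)$. For an unvisited pair the claim is trivial, because $b_{t,s,a}(v)\ge M$.

**(b)** Apply Lemma 9(a) with $x=2L$ to the indicator of each next state. Outside an event of probability $2S^2ATe^{-2L}\le\delta/6$,

$$|\bar p(s')-p(s')|\le2\sqrt{p(s')L/n}+2L/n\quad\text{for all }s'.$$

This holds trivially for unvisited pairs. By Cauchy–Schwarz,

$$|(\bar p-p)v|\le\sum_{s'}|\bar p(s')-p(s')|\,|v(s')-pv|\le2\sqrt{\frac{SL\,\mathbb V(p,v)}n}+\frac{2MSL}n .$$

We also have $\bar p(s')\le2p(s')+3L/n$, so

$$\mathbb V(\bar p,v)\le\sum_{s'}\bar p(s')(v(s')-pv)^2\le2\mathbb V(p,v)+\frac{3M^2SL}n .$$

Substitute this into the definition of $b_{t,s,a}(v)$ and use $\iota\le4SL$. ∎

### A.4 Proof of Lemma 7

Let $W=\sum_t\mathbb V(P_t,y_t)$. Then

$$W=\sum_t\big(P_ty_t^2-y_t(s_{t+1})^2\big)+\sum_t\big(y_t(s_{t+1})^2-y_t(s_t)^2\big)+\sum_t\big(y_t(s_t)^2-(P_ty_t)^2\big).$$

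The terms of the first sum are martingale differences bounded by $M^2$. Their conditional variances are at most $P_t\big(y_t^2-(P_ty_t)^2\big)^2\le4M^2\mathbb V(P_t,y_t)$. By Lemma 10 with $\lambda=1/(8M^2)$, this sum is at most $W/2+8M^2L$ with probability at least $1-e^{-L}$.

By telescoping, the second sum is at most $M^2+2M\sum_{t<T}\|y_{t+1}-y_t\|_\infty$. The third is at most $2M\sum_t(y_t(s_t)-P_ty_t)_+$. Rearranging proves the lemma. ∎

## B Omitted Details for Section 4

### B.1 Proof of Lemma 8

If $\underline J=0$, let $\theta\equiv0$. Otherwise, let $\theta(w)=[\ln(9w(0)/\zeta)]_0^1$. With $u^\pi_w$ and $G^\pi$ as in (3), define

$$u_w=\max\big\{u^{\pi^\star}_w+\theta(w)B,\ \ u^{\pi^0}_w+(1-\theta(w))B\big\}\in[0,M]^{\mathcal S}.$$

Property (C2) holds for each of the two terms, and hence for their maximum.

For (C1), fix $J\in[0,\underline J]$. The assumptions and $\epsilon\le\zeta/2$ give

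$$G^{\pi^\star}(w,J)\ge w(0)(J^\star-J)-\epsilon,\qquad G^{\pi^0}(w,J)\ge-w(0)J+(1-w(0))\,\zeta/2 .$$

These have two consequences.

- If $\theta(w)>0$, then $w(0)>\zeta/9$ and $J^\star-J\ge9\epsilon/\zeta$. So $G^{\pi^\star}(w,J)\ge0$.
- If $\theta(w)<1$, then either $J=0$ or $w(0)<e\zeta/9<\zeta/3\le1/3$. In both cases $G^{\pi^0}(w,J)\ge0$.

When $\theta(w)=1$, the first term attains the maximum at every state. When $\theta(w)=0$, the second does. So at every state $s$, the maximum is attained by a term $u^\pi_w+\alpha$, with $\alpha$ constant, for which $G^\pi(w,J)\ge0$. By (3) and $u^\pi_w+\alpha\le u_w$,

$$u_w(s)\le\sum_a\pi(a|s)\big(d_{w,J}(s,a)+P_{s,a}(u^\pi_w+\alpha)\big)\le\max_a\{d_{w,J}(s,a)+P_{s,a}u_w\}.$$

This is (C1). ∎

## C Omitted Details for Section 5

### C.1 Proof of Theorem 3

We use Theorem 5 of Jaksch et al. (2010), in the form given by the construction in their Section 6. For the stated parameters, there is a finite family of MDPs with $S$ states, $A$ actions and diameter at most $B$. Its members differ only in the location of one good action, and they share a reward function $y\in[0,1]^{\mathcal S\times\mathcal A}$ and an optimal average reward $\rho$. Every algorithm satisfies, on some member,

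$$\mathbb E\sum_{t=1}^T\big(\rho-y(s_t,a_t)\big)\ge0.015\sqrt{BSAT}.$$

The span of the optimal bias is at most the diameter (Bartlett and Tewari, 2009). So each member has a policy $\pi$ satisfying (1) for $d=y$, with average $\rho$ and bias in $[0,B]^{\mathcal S}$.

For (a), take $r=y$ and $c_1\equiv0$.

For (b), use actions $(a,j)$ with $j\in\{0,1\}$, where $j$ does not affect the transitions. Set

$$r(s,(a,j))=j,\qquad c_1(s,(a,j))=\frac{1-y(s,a)}2+\zeta j,\qquad\tau_1=\frac{1-\rho}2+\zeta .$$

These are the same for all members, so they reveal nothing about the transitions. Playing $\pi$ with $j=1$ is feasible and earns $J^\star=1$. Playing $\pi$ with $j=0$ has margin $\zeta$. Both policies have span at most $B$. On every trajectory,

$$C_T+\zeta R_T=\frac12\sum_t\big(\rho-y(s_t,a_t)\big).$$

Dropping $j$ turns any algorithm for these CMDPs into an algorithm for the original family, and the claim follows. ∎

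### C.2 Proof of Theorem 4

Let $\mathcal S=\{0,1\}$, $s_1=1$, $\tau_1=1/2$, $p=1/(2B)$ and $\alpha=\sqrt{B/(8T)}<1$. There are two actions.

- *Rest* keeps the state, with reward $0$ and cost $1/2$.
- *Work* in state $s$ has reward $1$ and cost $s$. It moves from $1$ to $0$ with probability $p$. It moves from $0$ to $1$ with probability $p$ in $\mathcal M$, and with probability $p(1+\alpha)$ in $\mathcal M'$.

In $\mathcal M$, always working has average reward $1$, average cost $1/2$, constant reward bias and cost bias $s\mapsto Bs$. It is therefore optimal and has span at most $B$.

In $\mathcal M'$, the function $v(s)=s/(p(2+\alpha))$ satisfies, for all four state-action pairs,

$$c_1(s,a)-\tau_1+P_{s,a}v-v(s)=\frac{\alpha}{2(2+\alpha)}\,r(s,a).$$

So every feasible policy has average reward $0$, and always resting is optimal with span $0$. Let $N=\sum_tr(s_t,a_t)$. Summing the identity and using $v(s_1)=\max_sv(s)$ gives $\mathbb E_{\mathcal M'}[C_T]\ge\frac\alpha6\mathbb E_{\mathcal M'}[N]$.

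By the chain rule and the bound of KL divergence by $\chi^2$ divergence, the trajectory laws satisfy

$$\mathrm{KL}(\mathbb P_{\mathcal M'}\|\mathbb P_{\mathcal M})\le T\,\frac{p\alpha^2}{1-p}\le2Tp\alpha^2=\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$. If $\mathbb E_{\mathcal M}[R_T]\le T/2$, then $\mathbb E_{\mathcal M}[N]\ge T/2$, and so $\mathbb E_{\mathcal M'}[N]\ge T/4$. Hence $\mathbb E_{\mathcal M'}[C_T]\ge\alpha T/24\ge\sqrt{BT}/68$. ∎

## D Concentration Inequalities

**Lemma 9.** *Let $X_1,\dots,X_n$ be i.i.d. in $[0,R]$ with mean $\mu$. Let $\bar X$ be their average, let $\hat V=\frac1n\sum_i(X_i-\bar X)^2$, and let $x>0$.*

*(a) (Bernstein's inequality.) With probability at least $1-2e^{-x}$, $\;|\bar X-\mu|\le\sqrt{2x\,\mathrm{Var}(X_1)/n}+Rx/n$.*

*(b) (Audibert et al., 2009, Theorem 1.) With probability at least $1-3e^{-x}$, $\;|\bar X-\mu|\le\sqrt{2x\hat V/n}+3Rx/n$.*

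**Lemma 10** (Freedman's inequality; see Beygelzimer et al., 2011, Theorem 1). *Let $X_1,\dots,X_T$ be a martingale difference sequence for a filtration $(\mathcal G_t)$, with $X_t\le R$. For any fixed $\lambda\in(0,1/R]$ and $x>0$, with probability at least $1-e^{-x}$,*

$$\sum_{t=1}^TX_t\le\lambda\sum_{t=1}^T\mathbb E[X_t^2\mid\mathcal G_{t-1}]+\frac x\lambda .$$
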